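\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\fbox{\textit{#1}}\par\smallskip}
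\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Proj}{Proj}

\title{Policy Transfer without Ellipticity or Convexity:\\
Sharp Bounds for Discontinuous Optimal Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How much is lost when the optimal policy of one continuous-time reinforcement learning problem is used in another? We answer this question for non-linear dynamics, non-convex costs and arbitrarily degenerate noise, including no noise at all. In this setting the value function has kinks and the optimal policy is discontinuous. From a fixed initial state, an arbitrarily small model error can cause a loss of order one. We prove that, once the initial state is averaged against a density, the loss is at most a constant times the \emph{square} of the $C^1$ distance between the models. The bound holds for every pair of models in a $C^2$ ball, with one constant. The drift, the diffusion coefficient and both costs may all change. It covers entropy-regularized problems with any action space, as well as classical control-affine problems without entropy.

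The proof rests on a new regularity property of degenerate Hamilton--Jacobi--Bellman equations: the value function has a second derivative with respect to the model that is bounded in $L^1$. In particular, its gradient is $L^1$-Lipschitz in the coefficients in every dimension. As consequences, we obtain square-root and logarithmic regret for learning non-linear degenerate systems, and a quadratic growth inequality for the law of the terminal state. Examples show that the exponent, the $C^1$ norm, the averaging, and a super-polynomial dependence on the inverse temperature are all necessary.
\end{abstract}

\section{Introduction}

\paragraph{Policy transfer.}
A reinforcement learning (RL) policy is often trained on one model, the source, and used on another, the target. The source may be a simulator, an earlier task, or a statistical estimate of the target. Guo and Lyu \cite{GL} gave a theory of such transfers in continuous time, following the discrete-time linear-quadratic analysis of \cite{GLX}. For non-linear systems they used rough path theory to show that the loss tends to zero with the distance between the models. Their theorem does not need the noise to be elliptic. It gives no rate, and optimality is measured within a fixed compact set of Lipschitz policies.

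\paragraph{Transfer with degenerate noise.}
The rate determines what transfer is worth. For linear-quadratic regulators (LQRs), a model error $\delta$ costs $O(\delta^2)$, and the fast learning rates for LQRs depend on this. The usual explanation has two steps: the optimal policy moves by $O(\delta)$, and the cost is stationary at the optimum. For non-linear problems, convexity or ellipticity is used to justify the first step.

Many systems have neither property. A mechanical system has no noise in its position, and an obstacle can be passed on either side. The optimal policy then jumps across a switching set, near which a small change of the model changes the optimal action by order one. One may hope that the switching set moves by $O(\delta)$, so that a fraction $O(\delta)$ of the initial states each lose $O(\delta)$. But switching sets can be very irregular, and the target dynamics can push the state across them repeatedly, or trap it on them.

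\paragraph{Our work.}
We prove that the quadratic law holds in this generality, with no assumption on the switching set.

Theorem~\ref{thm:main} bounds the target loss of a policy, averaged over the initial state, by a constant times $\delta^2$ plus its training error on the source. The loss is measured against all adapted controls. The constant does not depend on the Lipschitz constant of the policy, so the bound applies to arbitrarily fine smoothings of the discontinuous optimal policy. There is no exceptional set of models. For control-affine systems the constant does not depend on the temperature, and the result extends to classical deterministic optimal control (Corollary~\ref{cor:affine}).

The main new ingredient is Lemma~\ref{lem:key}. The value function is jointly semiconcave in the state and the model, which bounds its second derivative in the model from above. We bound this derivative from below in $L^1$. The equation it satisfies has a quadratic term of the wrong sign. After integration in space, that term is dominated by the expansion of the optimal flow, because a Schur complement is non-negative. A second ingredient is a weighted energy estimate, which handles a change in the size or the direction of the noise.

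Two applications follow. Model-based learning over $\mathsf N$ episodes has expected regret $O(\sqrt{\mathsf N})$, or $O(\log \mathsf N)$ if greedy policies are informative. Also, any two $\epsilon$-optimal controls produce terminal laws within $O(\sqrt\epsilon)$ of each other, although the problem is not convex.

\paragraph{Related work.}
Quadratic performance gaps are known for LQRs \cite{MTR,BGHZ}. For linear dynamics and convex costs, \cite{GHZ} proved a linear gap, and \cite{STZ} improved it to a quadratic one for smooth or entropy-regularized costs with additive non-degenerate noise. The latter is the closest result to ours, and the learning schemes of Section~\ref{sec:learning} are adapted from \cite{BGHZ,STZ}. For uniformly elliptic problems, \cite{RZ} proved that regularized optimal feedbacks are Lipschitz in the coefficients. In discrete time, \cite{WSJ} treats non-linear systems with non-degenerate Gaussian noise and smoothly parametrized policies. In all these works the policies are continuous. Qualitative robustness of controlled diffusions is studied in \cite{PY,GL}. The difficulty caused by growing Lipschitz constants in degenerate problems is discussed in \cite{BCSW}. We know of no earlier quadratic bound for general non-convex problems with degenerate noise.

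Continuous dependence for degenerate Hamilton--Jacobi--Bellman (HJB) equations is classical in the uniform norm \cite{JK}. Interpolation with semiconcavity then gives the rate $\delta^{1/2}$ for gradients in $L^1$, whereas we obtain $\delta$. In dimension one the gradient solves a scalar conservation law, for which $L^1$ estimates go back to Kru\v{z}kov \cite{Kru}. Along a finite-dimensional family of models, Alexandrov's theorem gives a second-order expansion of the value at almost every parameter, but with no control of the constant.

We borrow several ideas. Semiconcavity bounds the divergence of the optimal drift from one side. This fact underlies the $L^1$ theory of Lin and Tadmor \cite{LT} and the density bounds for first-order mean field games \cite{Car}; see also \cite{LS}. Testing a differentiated HJB equation against a Fokker--Planck solution is the adjoint method of Evans \cite{Eva}. Schur complements of a joint Hessian appear in a similar way in the proof of Pr\'ekopa's theorem by Brascamp and Lieb \cite{BL}.

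\paragraph{Organization of the paper.}
Section~\ref{sec:transfer} states the transfer theorem, derives it from five lemmas, and discusses its sharpness. Section~\ref{sec:learning} gives the regret bounds, and Section~\ref{sec:law} treats terminal laws. The lemmas and propositions are proved in Section~\ref{sec:proofs}. The appendix lists the facts about Gibbs measures that we use.

\paragraph{Notation.}
The operators $\nabla$, $\nabla^2$, $\Delta$ and $\dv$ act on the state $x\in\R^n$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $P:Q=\tr(P^\top Q)$. For a function $v$ of time, state and action, $\|v\|_j$ is the supremum over all variables of $|v|,\dots,|\nabla^jv|$. For a tuple of functions we take the maximum. The integral of $w$ against a probability measure $\pi$ on actions is $\av{w}_\pi$. We fix the probability density
\[
\omega(x)=c_n(1+|x|^2)^{-(n+1)/2},\qquad\text{which satisfies}\qquad |\nabla\omega|+|\nabla^2\omega|\le C\omega ,
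\]
and abbreviate $\int_{\R^n}v\,\omega\dd x$ to $\int v\,\omega$. Finally, $\varrho_\eta$ is a standard mollifier on $\R^n$ supported in the ball of radius $\eta$.

\section{Transfer learning between degenerate RL problems}\label{sec:transfer}

\subsection{Formulation and the transfer theorem}

We use the exploratory formulation of \cite{WZZ}. Fix a horizon $T$, a Polish action space $U$, a reference probability measure $\nu$ on $U$, and a temperature $\tau>0$. A \emph{model} is a tuple $\theta=(b,\sigma,f,g)$. A \emph{control} is a progressively measurable process $(\pi_t)$ of probability measures on $U$, defined on a filtered space that carries a $d$-dimensional Brownian motion $W$. The state and the cost are
\begin{gather}
\mathrm{d}X_t=\av{b(t,X_t,\cdot)}_{\pi_t}\dd t+\sigma(t,X_t)\dd W_t,\qquad X_{t_0}=x,\label{eq:state}\\
J_\theta(\pi;t_0,x)=\E\Big[\int_{t_0}^T\Big(\av{f(t,X_t,\cdot)}_{\pi_t}+\tau\KL(\pi_t|\nu)\Big)\dd t+g(X_T)\Big].\label{eq:cost}
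\end{gather}
The value function $V_\theta$ is the infimum of $J_\theta$ over all controls. The \emph{loss} of $\pi$ is
\[
R_\theta(\pi,x)=J_\theta(\pi;0,x)-V_\theta(0,x)\ge0 .
\]

\begin{assumption}[Regularity conditions]\label{ass:reg}
The functions $b,\sigma,f,g$ are Borel and are $C^2$ in $x$, with $\|\theta\|_2\le L$. They are continuous in $t$, uniformly in all variables.
\end{assumption}

For a bounded Borel function $h$ on $U$, put
\[
\psi(h)=-\tau\log\int_Ue^{-h/\tau}\dd\nu,\qquad G(h)=e^{(\psi(h)-h)/\tau}\,\nu .
\]
The HJB equation of \eqref{eq:state}--\eqref{eq:cost} is
\begin{equation}\label{eq:HJB}
\partial_tV+\tfrac12\sigma\sigma^\top:\nabla^2V+\psi(b\cdot\nabla V+f)=0,\qquad V(T,\cdot)=g .
\end{equation}

\begin{assumption}[Variance bound]\label{ass:var}
There are a constant $\chi$ and a linear space $\cW$ of bounded Borel functions on $U$, closed in the uniform norm, such that
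\begin{equation}\label{eq:var}
\Var_{G(h)}(w)\le\chi\tau\|w\|_\infty^2\qquad\text{for all }h,w\in\cW .
\end{equation}
The function $f(t,x,\cdot)$ and the components of $b(t,x,\cdot)$ belong to $\cW$.
\end{assumption}

Assumption~\ref{ass:var} is not a restriction: it always holds with $\chi=1/\tau$ and with $\cW$ the space of all bounded Borel functions. Its purpose is to record a better constant when one is available. We fix $(\chi,\cW)$ and let $\Theta_L$ be the set of models satisfying both assumptions.

There is $K=K(n,d,T,L)$ such that $V_\theta(t,\cdot)$ is $K$-Lipschitz and $\nabla^2V_\theta\preceq KI$ in the sense of distributions (Lemmas~\ref{lem:reduction} and \ref{lem:semiconcave}). In general $V_\theta$ is not differentiable \cite{CS}. The optimal policy
\[
\pi^*_\theta(t,x)=G\big(b(t,x,\cdot)\cdot\nabla V_\theta(t,x)+f(t,x,\cdot)\big)
\]
is therefore defined only for almost every $x$, and its closed-loop equation need not be well posed. We work with a class of Lipschitz policies that contains arbitrarily accurate approximations of it.

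\begin{assumption}[Admissible policies]\label{ass:policy}
The class $\Pi_\theta(\Lambda)$ consists of the Markov policies
\[
\pi(t,x)=G\big(b(t,x,\cdot)\cdot\nabla\varphi(t,x)+\xi(t,x,\cdot)\big),
\]
where $\varphi$ is $C^2$ in $x$ with $\|\varphi\|_2<\infty$, $\xi$ is $C^1$ in $x$ with $\xi(t,x,\cdot)\in\cW$, and
\[
|\nabla\varphi|\le\Lambda,\qquad \nabla^2\varphi\preceq\Lambda I,\qquad\|\xi\|_1\le\Lambda .
\]
The functions $\varphi,\nabla\varphi,\xi$ are continuous in $t$, uniformly in all variables.
\end{assumption}

Only the upper bound on $\nabla^2\varphi$ is quantified. Each such policy has a Lipschitz closed-loop drift, but the Lipschitz constants are unbounded over the class. The choice $\xi=f$ gives the \emph{greedy policy} of the critic $\varphi$. We write $\pi^\eta_\theta$ for the greedy policy of $V_\theta*\varrho_\eta$. It lies in $\Pi_\theta(\max\{K,L\})$ for every $\eta>0$. The training error of a policy on the source is measured by
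\[
\cE_\theta(\pi)=\int_0^T\!\!\int\tau\KL\big(\pi(t,x)\,|\,\pi^*_\theta(t,x)\big)\,\omega\dd t .
\]

From now on, $C$ denotes a constant depending only on $(n,d,T,L,\Lambda)$, and $\Gamma$ denotes a constant of the form $Ce^{C\chi}$. Both may change from line to line.

\begin{theorem}[Transfer learning without ellipticity]\label{thm:main}
For all $\theta,\tilde\theta\in\Theta_L$ and all $\pi\in\Pi_\theta(\Lambda)$,
\begin{equation}\label{eq:main}
\int R_{\tilde\theta}(\pi,\cdot)\,\omega\ \le\ \Gamma\Big(\|\tilde\theta-\theta\|_1^2+\cE_\theta(\pi)\Big).
\end{equation}
\end{theorem}

If the initial state of the target has a density at most $M\omega$, its expected loss is at most $M$ times the right-hand side. This covers non-degenerate Gaussian laws and bounded densities with compact support. If a learning algorithm produces policies in $\Pi_\theta(\Lambda)$, then its convergence rate in $\cE_\theta$ carries over to the target, down to the level $\|\tilde\theta-\theta\|_1^2$.

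\begin{corollary}[Transfer of the optimal policy]\label{cor:greedy}
If $\pi\in\Pi_\theta(\Lambda)$ is the greedy policy of $\varphi$, then $\cE_\theta(\pi)\le C\chi\|\varphi-V_\theta\|_0$. In particular, for every $\eta>0$,
\begin{equation}\label{eq:greedy}
\int R_{\tilde\theta}(\pi^\eta_\theta,\cdot)\,\omega\le\Gamma\big(\|\tilde\theta-\theta\|_1^2+\eta\big).
\end{equation}
\end{corollary}

The smoothing serves only to define the closed loop. The parameter $\eta$ need not be tuned to the target, and it may be sent to zero.

For control-affine systems the entropy can be removed.

\begin{corollary}[Classical control-affine problems]\label{cor:affine}
Let $U\subset\R^k$ be compact and convex and contain the unit ball. Let $\theta,\tilde\theta$ satisfy Assumption~\ref{ass:reg}, with drifts of the form $b_0(t,x)+b_1(t,x)u$ and with $f,\tilde f$ independent of $u$. Define $V$ and $R$ using $U$-valued controls and the cost
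\[
\E\Big[\int_{t_0}^T\big(f(t,X_t)+\tfrac12|u_t|^2\big)\dd t+g(X_T)\Big].
\]
Then the source feedback $\alpha^\eta=\Proj_U\big(-b_1^\top\nabla(V_\theta*\varrho_\eta)\big)$ satisfies
\[
\int R_{\tilde\theta}(\alpha^\eta,\cdot)\,\omega\le C\big(\|\tilde\theta-\theta\|_1^2+\eta\big)\qquad\text{for every }\eta>0 .
\]
\end{corollary}

\begin{remark}
No rank or controllability condition is imposed on $b_1$ or $\sigma$, and $\sigma=0$ is allowed. As in the non-linear part of \cite{GL}, the coefficients are bounded and the diffusion is not controlled. Compared with \cite{GL}, we ask for more smoothness of the data and do not treat path-dependent costs. Stratonovich equations are covered after conversion to It\^o form, which uses one more derivative of $\sigma$.
\end{remark}

\subsection{Stability of the HJB equation and proof of the transfer theorem}\label{sec:lemmas}

Call $(\theta,\tilde\theta,\pi)$ \emph{regular} if two conditions hold. First, all $(t,x)$-derivatives of $\theta,\tilde\theta,\varphi,\xi$ exist and are bounded uniformly in $u$. Second, $\sigma$ and $\tilde\sigma$ share a block of columns $\varepsilon I_n$ for some $\varepsilon>0$. The constants $C$ and $\Gamma$ never depend on $\varepsilon$ or on these additional bounds. Choose $0<\delta\le2L$ with $\|\tilde\theta-\theta\|_1\le\delta$, and set
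\[
\theta^s=\theta+s(\tilde\theta-\theta),\qquad V^s=V_{\theta^s},\qquad s\in[-2,2].
\]
Then $\theta^s\in\Theta_{5L}$. A dot denotes $\partial_s$, so that $\|\dot\theta\|_1\le\delta$.

\begin{lemma}[Regularization]\label{lem:reduction}
For regular data, $V^s$ solves \eqref{eq:HJB} for the model $\theta^s$ and has bounded derivatives of all orders in $(t,x,s)$. General data can be approximated by regular data with the same $\delta,\Lambda,\chi$, and with $(L+1,d+n)$ in place of $(L,d)$. The approximation can be chosen so that the values and the losses converge uniformly, the gradients of the values converge almost everywhere at each time, and the errors $\cE_\theta(\pi)$ converge.
\end{lemma}

In Lemmas~\ref{lem:semiconcave}, \ref{lem:key}, \ref{lem:barrier} and \ref{lem:density}, the data are assumed regular. The first of these is the usual semiconcavity estimate, with the model treated as an extra state variable.

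\begin{lemma}[Joint semiconcavity]\label{lem:semiconcave}
There is $K=K(n,d,T,L)$ such that $|\nabla V^s|\le K$ and such that
\[
N=KI-\nabla^2V^s,\qquad q=\nabla\dot V^s,\qquad m=K\delta^2-\ddot V^s
\]
satisfy
\begin{equation}\label{eq:schur}
N\succeq I,\qquad m\ge\delta^2,\qquad qq^\top\preceq mN .
\end{equation}
Moreover, $|\nabla^2V^s|\le C\tr N$ and $\int\tr N\,\omega\le C$ for all $(t,s)$.
\end{lemma}

There is no pointwise upper bound on $m$ that is uniform in $\varepsilon$. The central estimate of the paper is an upper bound on its integral.

\begin{lemma}[Second derivative with respect to the model]\label{lem:key}
For all $t\in[0,T]$ and $s\in[-2,2]$, we have $\int m\,\omega\le\Gamma\delta^2$.
\end{lemma}

This gives a non-linear counterpart of the stability of the Riccati equation.

\begin{proposition}[Stability of degenerate HJB equations]\label{prop:HJB}
For all $\theta,\tilde\theta\in\Theta_L$ and every $t\in[0,T]$,
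\begin{align}
\int\big|\nabla V_{\tilde\theta}-\nabla V_\theta\big|\,\omega&\le\Gamma\|\tilde\theta-\theta\|_1,\label{eq:W11}\\
\int\big|V_{\tilde\theta}+V_\theta-2V_{(\theta+\tilde\theta)/2}\big|\,\omega&\le\Gamma\|\tilde\theta-\theta\|_1^2 .\label{eq:C11}
\end{align}
\end{proposition}

Proposition~\ref{prop:HJB} compares optimal values. To evaluate the source policy in the target we need two more lemmas. The generator of the target under $\pi$ is
\[
\cL=\tfrac12\tilde\sigma\tilde\sigma^\top:\nabla^2+\tilde\beta\cdot\nabla,\qquad\tilde\beta=\av{\tilde b}_\pi .
\]
Let $A^s=\tau\KL(\pi|\pi^*_{\theta^s})\ge0$. This is the rate at which $\pi$ accumulates loss in the model $\theta^s$. Let $\mu$ be Lebesgue measure on $[-2,2]$ plus unit masses at $1$ and $-1$, and define
\begin{equation}\label{eq:B}
B=\int\Big(V^0-V^s+\tfrac12K\delta^2s^2\Big)\mu(\mathrm{d}s),\qquad \cN=\tr N|_{s=0}+\int\tr N\,\mu(\mathrm{d}s).
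\end{equation}
The averaged second difference $B$ is almost a supersolution of the equation for the loss. Below, $\tilde\sigma_j$ is the $j$-th column of $\tilde\sigma$.

\begin{lemma}[Approximate supersolution]\label{lem:barrier}
We have $B>0$, and $\int(B+\delta^2\cN)\,\omega\le\Gamma\delta^2$ at each time. There is a smooth $\R^d$-valued function $F$, bounded with all its derivatives, such that $|F|^2\le C\delta^2B\cN$ and
\begin{equation}\label{eq:barrier}
(\partial_t+\cL)B\le-A^1+6A^0+C(B+\delta^2\cN)+\sum_j\tilde\sigma_j\cdot\nabla F_j .
\end{equation}
\end{lemma}

The target dynamics may concentrate the state near a switching set, so we do not have a uniform bound on its density. We obtain one after killing the process at a rate $\kappa$ whose integral is of order $\delta^2$. Let $\cM v=\omega^{-1}\cL^*(\omega v)$ be the adjoint of $\cL$ in $L^2(\omega)$.

\begin{lemma}[Density of the killed process]\label{lem:density}
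There are a constant $0\le\gamma\le C(1+\chi)$ and a smooth function $\kappa\ge0$, with $\int\kappa\,\omega\le C\chi\delta^2$ at each time, such that the bounded solution of
\begin{equation}\label{eq:r}
\partial_tr=\cM r-(\gamma+\kappa)r,\qquad r(0,\cdot)=1,
\end{equation}
satisfies $0\le r\le1$. Moreover, $Y=r+r^2$ satisfies
\begin{equation}\label{eq:Y}
\partial_tY\le\cM Y-|\tilde\sigma^\top\nabla r|^2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:reduction} we may assume that the data are regular. All the functions below then have bounded derivatives, so integration by parts against $\omega$ produces no boundary terms. Since $B>0$, \eqref{eq:Y} gives
\[
\frac{\mathrm d}{\mathrm dt}\int BY\omega\le\int Y\,(\partial_t+\cL)B\;\omega-\int B\,|\tilde\sigma^\top\nabla r|^2\omega .
\]
Insert \eqref{eq:barrier}. To treat its last term, we integrate by parts and use $0\le Y\le2$ and $\nabla Y=(1+2r)\nabla r$:
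\begin{align*}
\sum_j\int Y\,\tilde\sigma_j\cdot\nabla F_j\;\omega
&\le\int\big(3|F|\,|\tilde\sigma^\top\nabla r|+C|F|\big)\omega\\
&\le\int B\,|\tilde\sigma^\top\nabla r|^2\omega+C\int\Big(\frac{|F|^2}{B}+|F|\Big)\omega .
\end{align*}
The two terms containing $\nabla r$ cancel. Also $|F|^2/B+|F|\le C(B+\delta^2\cN)$ and $Y\ge r$. Hence
\[
\frac{\mathrm d}{\mathrm dt}\int BY\omega\le-\int A^1r\,\omega+12\int A^0\omega+\Gamma\delta^2 .
\]
Integrate in time. Since $BY\ge0$ at time $T$ and $Y=2$ at time $0$, we get
\begin{equation}\label{eq:A1}
\int_0^T\!\!\int A^1r\,\omega\dd t\le\Gamma\delta^2+12\,\cE_\theta(\pi).
\end{equation}

Now let $v=J_{\tilde\theta}(\pi;\cdot,\cdot)-V^1$. By the Feynman--Kac formula, \eqref{eq:HJB} and \eqref{eq:gibbs1}, we have $(\partial_t+\cL)v=-A^1$ and $v(T,\cdot)=0$. By \eqref{eq:gibbs3}, $0\le A^1\le C$, so $0\le v\le C$. Equation \eqref{eq:r} gives
\[
\frac{\mathrm d}{\mathrm dt}\Big(e^{\gamma t}\int v\,r\,\omega\Big)=-e^{\gamma t}\int(A^1+\kappa v)\,r\,\omega .
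\]
Therefore
\[
\int v(0,\cdot)\,\omega\le e^{\gamma T}\Big(\int_0^T\!\!\int A^1r\,\omega\dd t+C\chi\delta^2\Big).
\]
Together with \eqref{eq:A1}, this proves \eqref{eq:main} with $\delta$ in place of $\|\tilde\theta-\theta\|_1$. Take $\delta=\|\tilde\theta-\theta\|_1$, or let $\delta\downarrow0$ if the models coincide.
\end{proof}

\subsection{Sharpness of the transfer theorem}

In the next proposition, $\theta_+$ and $\theta_-$ always have the same dynamics. A lower bound on
\[
R^{\rm sum}(\pi,x)=R_{\theta_+}(\pi,x)+R_{\theta_-}(\pi,x)
\]
for all $\pi$ means that no policy is good for both models.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $n=d=T=1$ and $0<\tau\le1$, and let $\nu$ be uniform on $U=\{-1,1\}$. There are absolute constants $L,c>0$ for which the following statements hold, with all models in $\Theta_L$.
\begin{enumerate}[(i)]
\item \emph{The exponent is optimal.} For $0<\epsilon\le\tau$, there are $\theta_\pm$ with $\|\theta_+-\theta_-\|_1=2\epsilon$ and $R^{\rm sum}(\pi,x)\ge c\epsilon^2/\tau$ for all $\pi$ and $x$.
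\item \emph{The uniform norm is not enough.} For $0<\epsilon\le1/4$, there are $\theta_\pm$ with $\|\theta_+-\theta_-\|_0=40\epsilon^2$ and $R^{\rm sum}(\pi,x)\ge8\epsilon^2$ for all $\pi$ and $x$.
\item \emph{Averaging is necessary.} For $0<\epsilon\le1$, there are $\theta_\pm$ with $\|\theta_+-\theta_-\|_1\le2\epsilon$ and $R^{\rm sum}(\pi,0)\ge\tau^{3/2}\epsilon$ for all $\pi$. There are also $\theta,\tilde\theta$ with $\|\tilde\theta-\theta\|_1=\epsilon$ such that $\pi^*_\theta$ is Lipschitz and $R_{\tilde\theta}(\pi^*_\theta,0)\ge2\tau^{3/2}$.
\item \emph{The constant is not polynomial in $1/\tau$.} For small $\tau$, any constant $\Gamma$ for which \eqref{eq:main} holds with $\Lambda=\max\{K,L\}$ is at least $e^{c/\sqrt\tau}$.
\end{enumerate}
\end{proposition}

\begin{remark}
For general action spaces, the best constant thus lies between $e^{c/\sqrt\tau}$ and $Ce^{C/\tau}$. We do not close this gap. The second statement in (iii) is consistent with \cite{GL}, because there the source is fixed and the policies range over a fixed compact set.
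\end{remark}

\section{Benefit of transfer learning: fast rates for non-linear systems}\label{sec:learning}

An agent that plans with an estimated model transfers a policy from the estimate to the truth. The estimate is random, so it matters that \eqref{eq:greedy} holds for all sources with one constant.

Let $\cK\subset\R^p$ be compact. For $\vartheta\in\cK$, let $\theta(\vartheta)\in\Theta_L$ have the drift $b_0+\sum_{i=1}^p\vartheta_ib_i$, where $\|b_i\|_1\le L$. The functions $b_i,\sigma,f,g$ are known and the true parameter $\vartheta^*\in\cK$ is not. In each episode the agent chooses a Markov policy with a Lipschitz closed-loop drift and observes one trajectory of \eqref{eq:state}. The initial states are independent, with a common density at most $M\omega$. The regret is the sum of the expected losses over $\mathsf N$ episodes.

For a policy $\pi$, let $\Psi_t$ be the $n\times p$ matrix with columns $\av{b_i(t,X_t,\cdot)}_\pi$, $1\le i\le p$. Its information matrix under the true model is $\mathcal I(\pi)=\E\int_0^T\Psi_t^\top\Psi_t\dd t$. Given $\ell$ episodes with this policy, let $\hat{\mathcal I}$ and $\hat y$ be the sample means of
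\[
\int_0^T\Psi_t^\top\Psi_t\dd t\qquad\text{and}\qquad\int_0^T\Psi_t^\top\big(\mathrm dX_t-\av{b_0}_\pi\dd t\big).
\]
Let $\hat\vartheta$ be a measurable minimizer of $|\hat{\mathcal I}\vartheta-\hat y|$ over $\cK$. The \emph{fitted policy} is $\pi^{\eta}_{\theta(\hat\vartheta)}$ with $\eta=1/\ell$.

\begin{corollary}[Regret bounds]\label{cor:regret}\leavevmode
\begin{enumerate}[(i)]
\item Suppose that $\mathcal I(\pi^e)\succ0$ for a known policy $\pi^e$. Use $\pi^e$ for $\lceil\sqrt{\mathsf N}\rceil$ episodes and the fitted policy afterwards. The regret is $O(\sqrt{\mathsf N})$.
\item Suppose that $\mathcal I(\pi^\eta_{\theta(\vartheta)})\succeq\lambda I$ for some $\lambda>0$, all $\vartheta\in\cK$ and all $\eta\in(0,1]$. Start from any such policy. In phase $j\ge1$, of length $2^j$, use the policy fitted to phase $j-1$. The regret is $O(\log\mathsf N)$.
\end{enumerate}
\end{corollary}

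\begin{proof}
Suppose that $\mathcal I=\mathcal I(\pi)\succeq\lambda I$. The vector $\hat y-\hat{\mathcal I}\vartheta^*$ is the mean of $\ell$ independent copies of $\int_0^T\Psi_t^\top\sigma\dd W_t$. Hence its second moment is $O(1/\ell)$, as is that of $\hat{\mathcal I}-\mathcal I$. By the minimality of $\hat\vartheta$,
\[
\lambda|\hat\vartheta-\vartheta^*|\le|\mathcal I(\hat\vartheta-\vartheta^*)|\le2|\hat y-\hat{\mathcal I}\vartheta^*|+\operatorname{diam}(\cK)\,|\hat{\mathcal I}-\mathcal I| .
\]
So $\E|\hat\vartheta-\vartheta^*|^2=O(1/\ell)$, uniformly over such policies $\pi$. By \eqref{eq:greedy}, the fitted policy has expected loss $O(1/\ell)$. This gives (i). For (ii), apply the bound conditionally on the history before phase $j-1$. Each phase then contributes $O(1)$, and there are $O(\log\mathsf N)$ phases.
\end{proof}

Up to logarithmic factors, these are the orders obtained in \cite{BGHZ,STZ} for linear dynamics and convex costs.

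\section{Application: stability of the terminal distribution}\label{sec:law}

In generative modeling and in steering problems, the object of interest is the law of $X_T$. From a single initial state, two optimal controls can end far apart. From an initial density, \eqref{eq:C11} forces the loss to grow quadratically with the distance between terminal laws. Let $d_{\rm BL}$ be the bounded-Lipschitz distance, defined by the $1$-Lipschitz test functions bounded by $1$.

\begin{theorem}[Quadratic growth]\label{thm:growth}
Let $\theta\in\Theta_L$, and let $X_0$ have a density at most $M\omega$. For $i=1,2$, let $X^i$ be the state under an arbitrary control whose expected cost is $\E V_\theta(0,X_0)+\epsilon_i$. Then
\[
d_{\rm BL}\big(\operatorname{Law}X^1_T,\operatorname{Law}X^2_T\big)^2\le\Gamma M(\epsilon_1+\epsilon_2).
\]
\end{theorem}

\begin{proof}
Let $v$ be a test function, let $\eta\in(0,1]$, and put $v_\eta=v*\varrho_\eta$. Then $\|\eta v_\eta\|_1\le\eta$ and $\|\eta v_\eta\|_2\le C$. Let $V_\pm$ be the values at time $0$ of the models with terminal costs $g\pm\eta v_\eta$, which belong to $\Theta_{L+C}$. Use the first control as a competitor for $V_+$ and the second for $V_-$. Adding the two inequalities and applying \eqref{eq:C11}, we find
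\[
\eta\big(\E v_\eta(X_T^2)-\E v_\eta(X^1_T)\big)\le\epsilon_1+\epsilon_2+\E\big[2V_\theta(0,X_0)-V_+(X_0)-V_-(X_0)\big]\le\epsilon_1+\epsilon_2+\Gamma M\eta^2 .
\]
Since $|v-v_\eta|\le\eta$ and $M\ge1$, it follows that $d_{\rm BL}\le(\epsilon_1+\epsilon_2)/\eta+\Gamma M\eta$. If $\epsilon_1+\epsilon_2<M$, let $\eta^2\downarrow(\epsilon_1+\epsilon_2)/M$. Otherwise the claim follows from $d_{\rm BL}\le2$.
\end{proof}

In particular, the terminal laws of all minimizing sequences have a common limit, the optimal terminal law. Combining Theorems~\ref{thm:main} and \ref{thm:growth}, a transferred policy $\pi\in\Pi_\theta(\Lambda)$ reproduces the optimal terminal law of the target up to an error $\Gamma M\big(\|\tilde\theta-\theta\|_1+\cE_\theta(\pi)^{1/2}\big)$.

\section{Proofs of lemmas, corollaries and propositions}\label{sec:proofs}

\subsection{Proof of Lemmas~\ref{lem:reduction} and \ref{lem:semiconcave}}

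\begin{proof}
\step{Step 1: Smoothness for regular data.}
For each $s$, equation \eqref{eq:HJB} is semilinear and uniformly parabolic. Its Hamiltonian $\psi(b^s\cdot p+f^s)$ is globally Lipschitz in $p$, and its $x$-gradient is bounded by $C(1+|p|)$. All its derivatives are bounded when $p$ is bounded. The classical theory of the Cauchy problem \cite[Chapters IV and V]{LSU} gives a unique solution with bounded derivatives of all orders in $(t,x)$. Difference quotients in $s$ solve linear equations with smooth bounded coefficients, so the Schauder estimates give the same regularity in $(t,x,s)$. It\^o's formula and \eqref{eq:gibbs1} show that this solution is $V^s$.

\step{Step 2: Semiconcavity.}
Put $z=(x,\delta s)$. Since $\theta^s$ is affine in $s$ and $\|\dot\theta\|_1\le\delta$, the coefficients have first and second derivatives in $z$ bounded by $C$, on the strip $|s|\le2$. Any function $w$ with these bounds satisfies
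\begin{equation}\label{eq:second}
|w(z_+)+w(z_-)-2w(z_0)|\le C\big(|z_++z_--2z_0|+|z_+-z_0|^2+|z_--z_0|^2\big).
\end{equation}
Fix a starting time and a control process of finite cost. Let $X^z$ be the corresponding state in the model $\theta^s$, started from $x$. For $z\pm\zeta$ in the strip, the Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\E\sup_t|X_t^{z\pm\zeta}-X_t^z|^4\le C|\zeta|^4,\qquad \E\sup_t|X_t^{z+\zeta}+X_t^{z-\zeta}-2X_t^z|^2\le C|\zeta|^4 .
\]
The second bound uses the first, together with \eqref{eq:second} for $b$ and $\sigma$. The entropy cost does not depend on $z$. By \eqref{eq:second} for $f$ and $g$, the cost is therefore $C$-Lipschitz in $z$ and has second differences at most $C|\zeta|^2$. Both properties pass to the infimum over controls. Hence, for $K$ large enough, $|\nabla V^s|\le K$ and
\[
\begin{pmatrix}N&-q\\-q^\top&m\end{pmatrix}\succeq\begin{pmatrix}I&0\\0&\delta^2\end{pmatrix}.
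\]
This gives the first two inequalities in \eqref{eq:schur}, and the third follows by taking a Schur complement. Since $N\succeq I$, we have $|\nabla^2V^s|\le C\tr N$. Finally, $\int\tr N\,\omega=nK+\int\nabla V^s\cdot\nabla\omega\dd x\le C$. This proves Lemma~\ref{lem:semiconcave}.

\step{Step 3: Approximation.}
Extend $\theta,\tilde\theta,\varphi,\xi$ to be constant in $t$ outside $[0,T]$, and mollify them in $(t,x)$ at scale $\varepsilon$. Append the block $\varepsilon I_n$ to both diffusion coefficients. The resulting data are regular, take values in $\cW$ where required, and satisfy the stated bounds for small $\varepsilon$. The coefficients, $\nabla\varphi$ and $\xi$ converge uniformly.

By Gronwall's inequality, the cost of a control process converges as $\varepsilon\to0$, uniformly over the starting point and over controls of finite cost. Hence the values converge uniformly. They are uniformly semiconcave by Step~2, so their gradients converge wherever the limit is differentiable in $x$. Dominated convergence and \eqref{eq:gibbs3} then give the convergence of $\cE_\theta(\pi)$. The closed-loop drift and running cost converge uniformly, and their limits are Lipschitz in $x$. One more application of Gronwall's inequality gives the convergence of the losses.
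\end{proof}

\subsection{Proof of Lemma~\ref{lem:key} and Proposition~\ref{prop:HJB} (stability of the HJB equation)}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $s$ and omit it from the notation. Let $h=b\cdot\nabla V+f$, viewed as a function of the action. In this proof, means and covariances refer to $G(h)$. Put
\[
a=\sigma\sigma^\top,\qquad\beta=\av b,\qquad\Sigma=\tau^{-1}\Cov(b)\succeq0 .
\]

\step{Step 1: The equation for $m$.}
The coefficients are affine in $s$, so
\[
\dot h=b\cdot q+e,\qquad\ddot h=-b\cdot\nabla m+2\dot b\cdot q,
\]
where $e=\dot b\cdot\nabla V+\dot f$ satisfies $\|e\|_\infty\le C\delta$. Differentiate \eqref{eq:HJB} twice in $s$ and use \eqref{eq:gibbs2}. We obtain $m(T,\cdot)=K\delta^2$ and
\begin{equation}\label{eq:m}
-\partial_tm=\tfrac12a:\nabla^2m+\beta\cdot\nabla m+\tau^{-1}\Var(\dot h)-2\av{\dot b}\cdot q-\dot a:\nabla q-\tfrac12\ddot a:\nabla^2V .
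\end{equation}
Here $\|a\|_2\le C$, $\|\dot a\|_1\le C\delta$ and $|\ddot a|\le2\delta^2$. By \eqref{eq:var} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bad}
\tau^{-1}\Var(\dot h)\le q^\top\Sigma q+C\chi(\delta|q|+\delta^2).
\end{equation}

\step{Step 2: The expansion of the optimal flow.}
By \eqref{eq:gibbs2},
\[
\dv\beta=\av{\dv b}-\tau^{-1}\sum_i\Cov(b_i,\partial_ih),\qquad
\partial_ih=-(Nb)_i+\big(Kb_i+\partial_ib\cdot\nabla V+\partial_if\big).
\]
The expression in the last bracket belongs to $\cW$ and is bounded by $C$. Hence
\begin{equation}\label{eq:good}
\dv\beta\ge\Sigma:N-C(1+\chi).
\end{equation}

\step{Step 3: Integration in space.}
Integration by parts gives
\begin{gather*}
\int(\beta\cdot\nabla m)\,\omega\le-\int m\,(\dv\beta)\,\omega+C\int m\,\omega,\\
\Big|\int(a:\nabla^2m)\,\omega\Big|\le C\int m\,\omega,\qquad\Big|\int(\dot a:\nabla q)\,\omega\Big|\le C\delta\int|q|\,\omega .
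\end{gather*}
Combining these bounds with \eqref{eq:m}--\eqref{eq:good}, we find
\[
-\frac{\mathrm d}{\mathrm dt}\int m\,\omega\le\int\Sigma:\big(qq^\top-mN\big)\,\omega+C(1+\chi)\int\big(m+\delta|q|+\delta^2\tr N\big)\,\omega .
\]
The first integrand is non-positive, because $\Sigma\succeq0$ and $qq^\top\preceq mN$. Taking the trace of the latter inequality gives $|q|^2\le m\tr N$, so that $2\delta|q|\le m+\delta^2\tr N$. Since $\int\tr N\,\omega\le C$, we conclude that
\[
-\frac{\mathrm d}{\mathrm dt}\int m\,\omega\le C(1+\chi)\Big(\int m\,\omega+\delta^2\Big).
\]
The lemma follows from Gronwall's inequality, applied backward from $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:HJB}]
By Lemma~\ref{lem:reduction} we may assume that the data are regular. Lemmas~\ref{lem:semiconcave} and \ref{lem:key} give
\[
\int|q|\,\omega\le\Big(\int m\,\omega\Big)^{1/2}\Big(\int\tr N\,\omega\Big)^{1/2}\le\Gamma\delta,\qquad\int|\ddot V^s|\,\omega\le K\delta^2+\int m\,\omega\le\Gamma\delta^2 .
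\]
It remains to note that $\nabla V^1-\nabla V^0=\int_0^1q\dd s$ and $V^1+V^0-2V^{1/2}=\int_0^1\min\{s,1-s\}\,\ddot V^s\dd s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:barrier} (approximate supersolution)}

\begin{proof}
The measure $\mu$ is symmetric and has mass $6$. Define
\[
Z=\int(1-s)(V^0-V^s)\,\mu(\mathrm ds),\qquad F_j=\dot\sigma_j\cdot\nabla Z .
\]

\step{Step 1: Bounds on $B$ and $\nabla Z$.}
The integrand in the definition of $B$ vanishes at $s=0$ and has second derivative $m$. Its linear part integrates to zero against $\mu$. By Taylor's formula,
\[
B=\int_{-2}^2\Big(\tfrac12(2-|s|)^2+(1-|s|)_+\Big)m\dd s>0 .
\]
Lemmas~\ref{lem:semiconcave} and \ref{lem:key} now give $\int(B+\delta^2\cN)\,\omega\le\Gamma\delta^2$. Next, since $|1-s|\le3$,
\[
|\nabla Z|\le3\int_{-2}^2\big((2-|s|)+\mathbf 1_{\{|s|\le1\}}\big)|q|\dd s\le6\int_{-2}^2(2-|s|)\sqrt{m\tr N}\dd s .
\]
The Cauchy--Schwarz inequality yields
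\begin{equation}\label{eq:Z}
|\nabla Z|^2\le72\,B\,\cN .
\end{equation}
Hence $|F|^2\le72\,\delta^2B\cN$ and $\delta|\nabla Z|\le C(B+\delta^2\cN)$.

\step{Step 2: The generator applied to $B$.}
By \eqref{eq:HJB} and \eqref{eq:gibbs1},
\[
\partial_tV^s+\tfrac12\sigma^s(\sigma^s)^\top:\nabla^2V^s+\av{b^s}_\pi\cdot\nabla V^s+\av{f^s}_\pi+\tau\KL(\pi|\nu)=A^s .
\]
Substitute $b^s=\tilde b-(1-s)\dot b$ and $\sigma^s=\tilde\sigma-(1-s)\dot\sigma$. We get
\[
(\partial_t+\cL)V^s=A^s-\av{f+s\dot f}_\pi-\tau\KL(\pi|\nu)+(1-s)\cD V^s-\tfrac12(1-s)^2\,\dot\sigma\dot\sigma^\top:\nabla^2V^s,
\]
where the operator
\[
\cD v=\av{\dot b}_\pi\cdot\nabla v+\sum_j\tilde\sigma_j^\top(\nabla^2v)\,\dot\sigma_j
\]
does not depend on $s$. Subtract this identity from the one at $s=0$ and integrate against $\mu$. Since $\int s\,\mu(\mathrm ds)=0$, the running costs cancel and the terms containing $\cD$ add up to $\cD Z$. Since $A^s\ge0$ and $\mu$ has a unit mass at $s=1$, we obtain
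\[
(\partial_t+\cL)B\le6A^0-A^1+\cD Z+C\delta^2\cN .
\]
Finally,
\[
\cD Z=\sum_j\tilde\sigma_j\cdot\nabla F_j+\Big(\av{\dot b}_\pi-\sum_j(\tilde\sigma_j\cdot\nabla)\dot\sigma_j\Big)\cdot\nabla Z .
\]
The last term is at most $C\delta|\nabla Z|\le C(B+\delta^2\cN)$. This proves \eqref{eq:barrier}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:density} (density of the killed process)}

\begin{proof}
Let $P=\Lambda I-\nabla^2\varphi\succeq0$. We repeat the computation of \eqref{eq:good}, now for $\tilde\beta=\av{\tilde b}_\pi$ with $\pi=G(b\cdot\nabla\varphi+\xi)$. It gives
\[
\dv\tilde\beta\ge\tau^{-1}\sum_{i,j}P_{ij}\Cov_\pi(\tilde b_i,b_j)-C(1+\chi).
\]
The sum may be negative, because the policy was designed for $b$ and acts through $\tilde b$. By polarization and \eqref{eq:var}, however,
\[
\sum_{i,j}P_{ij}\Cov_\pi(\tilde b_i,b_j)=\tfrac14P:\big(\Cov_\pi(\tilde b+b)-\Cov_\pi(\tilde b-b)\big)\ge-\tfrac14\chi\tau\delta^2\tr P .
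\]
Set $\kappa=\frac14\chi\delta^2\tr P$. Since $\int\tr P\,\omega=n\Lambda+\int\nabla\varphi\cdot\nabla\omega\dd x\le C$, we have $\int\kappa\,\omega\le C\chi\delta^2$.

The operator $\cM$ has smooth bounded coefficients and the form
\[
\cM v=\tfrac12\tilde\sigma\tilde\sigma^\top:\nabla^2v+\hat\beta\cdot\nabla v+\hat c\,v,\qquad \hat c=\frac{\cL^*\omega}{\omega}\le C-\dv\tilde\beta\le\gamma+\kappa,
\]
for a suitable $\gamma=C(1+\chi)$. The zeroth-order coefficient in \eqref{eq:r} is thus non-positive, and the maximum principle gives $0\le r\le1$. By the chain rule,
\[
\partial_t(r^2)=\cM(r^2)-|\tilde\sigma^\top\nabla r|^2+\big(\hat c-2(\gamma+\kappa)\big)r^2\le\cM(r^2)-|\tilde\sigma^\top\nabla r|^2 .
\]
Adding $\partial_tr\le\cM r$ proves \eqref{eq:Y}.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:greedy} and \ref{cor:affine}}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
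By \eqref{eq:gibbs3}, $\tau\KL(\pi|\pi^*_\theta)\le C\chi|\nabla\varphi-\nabla V_\theta|^2$. Let $V$ be the value of a regular approximation of $\theta$, and put $w=\varphi-V$. Both $\varphi$ and $V$ have gradients bounded by $C$ and Hessians bounded above by $CI$. As in the bound for $\int\tr N\,\omega$, this gives $\int|\Delta w|\,\omega\le C$. Hence, at each time,
\[
\int|\nabla w|^2\omega=-\int w\,\big(\omega\,\Delta w+\nabla w\cdot\nabla\omega\big)\dd x\le C\|w\|_0 .
\]
Passing to the limit proves the first claim. For \eqref{eq:greedy}, use $\|V_\theta*\varrho_\eta-V_\theta\|_0\le K\eta$ and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:affine}]
For $\tau>0$, take $\nu\propto e^{-|u|^2/(2\tau)}\mathbf 1_U(u)\dd u$, and let $\cW$ be the space of affine functions. For $h\in\cW$, the measure $G(h)$ is a Gaussian law of covariance $\tau I$ conditioned on a convex set. The Brascamp--Lieb inequality \cite{BL} gives $\Var_{G(h)}(w)\le\tau|\nabla_uw|^2$ for $w\in\cW$. Since $U$ contains the unit ball, $|\nabla_uw|\le\|w\|_\infty$. So Assumption~\ref{ass:var} holds with $\chi=1$ for every $\tau$.

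As $\tau\downarrow0$, Laplace's method gives $\psi(p\cdot u)\to\min_{u\in U}(p\cdot u+|u|^2/2)$. These functions of $p$ are concave and the limit is $C^1$. Hence they converge locally uniformly, and so do their gradients. By \eqref{eq:gibbs1} and \eqref{eq:gibbs2}, it follows that
\[
\av u_{G(p\cdot u)}\to\Proj_U(-p),\qquad\tau\KL\big(G(p\cdot u)|\nu\big)\to\tfrac12|\Proj_U(-p)|^2,
\]
locally uniformly in $p$. The regularized values are $K$-Lipschitz in $x$. By the comparison principle for viscosity solutions \cite{FS}, they converge uniformly to the classical values $V_\theta$ and $V_{\tilde\theta}$. In particular, $\varphi=V_\theta*\varrho_\eta$ is an admissible critic with $\Lambda=\max\{K,L\}$.

Fix $\eta$. The target cost of the greedy policy of $\varphi$ converges to that of $\alpha^\eta$, because the closed-loop coefficients converge uniformly to Lipschitz limits. Apply Theorem~\ref{thm:main} and the first claim of Corollary~\ref{cor:greedy}, and let $\tau\downarrow0$.
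\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp} (sharpness)}

\begin{proof}
A law on $\{-1,1\}$ with mean $v$ has relative entropy
\[
H(v)=\tfrac12(1+v)\log(1+v)+\tfrac12(1-v)\log(1-v).
\]
This function is even and convex, and $0\le H(v)\le v^2$. Each pair $\theta_\pm$ below has a midpoint $\theta_0$ with the same dynamics, so that
\begin{equation}\label{eq:sum}
R^{\rm sum}(\pi,x)\ge(2V_{\theta_0}-V_{\theta_+}-V_{\theta_-})(0,x)\qquad\text{for every }\pi .
\end{equation}

\step{Step 1: Proof of (i) and (ii).}
For (i), take $b=\sigma=g=0$ and $f_\pm=\pm\epsilon u$. Then $V_{\theta_0}=0$ and $V_{\theta_\pm}(0,x)=-\tau\log\cosh(\epsilon/\tau)\le-\epsilon^2/(3\tau)$.

For (ii), take $b=u$, $\sigma=f=0$ and $g_\pm=\pm20\epsilon^2\sin(x/\epsilon)$. Again $V_{\theta_0}=0$. Every $x$ is within $4\epsilon$ of a minimum point of $g_\pm$. Moving there at constant speed shows that $V_{\theta_\pm}(0,x)\le16\epsilon^2-20\epsilon^2$.

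\step{Step 2: Proof of (iii).}
Take $b=u$ and $\sigma=0$. Let $f$ be a smooth, even, compactly supported function of $x$ that equals $x^2$ on $[-3,3]$. For $i\in\{0,+1,-1\}$, let $\theta_i$ have the terminal cost $\tau^{3/2}\hat g_i(x/\sqrt\tau)$, where
\[
\hat g_i(y)=-5\sin^2y+i\epsilon\sin y .
\]
Then $\|\theta_+-\theta_-\|_1\le2\epsilon$. Divide time and space by $\sqrt\tau$, and put $S=\tau^{-1/2}$. For $|x|\le\sqrt\tau$ we have $V_{\theta_i}(0,x)=\tau^{3/2}\hat V_i(0,x/\sqrt\tau)$, where
\[
\hat V_i(t_0,y_0)=\min\Big\{\int_{t_0}^S\big(H(y')+y^2\big)\dd t+\hat g_i(y(S))\ :\ y(t_0)=y_0,\ |y'|\le1\Big\}.
\]
The minimum is attained, since $H$ is convex and continuous on $[-1,1]$.

Let $t_0\le S-1$. The path that rests at $0$ and moves at unit speed during the last unit of time shows that $\hat V_0(t_0,0)\le\frac43-5\sin^21\le-2$. So an optimal path for $\hat V_0(t_0,0)$ has $|\sin y(S)|\ge\frac12$. Its mirror image is optimal too. Using one of the two paths for each sign, we get
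\begin{equation}\label{eq:tie}
D(t_0,0)\ge\epsilon,\qquad\text{where }D=2\hat V_0-\hat V_+-\hat V_- .
\end{equation}
With $t_0=0$ and \eqref{eq:sum}, this proves the first statement in (iii).

For the second, let $\tilde\theta=\theta_0$, and let $\theta$ be the same model with $\sigma=\epsilon$. Then $V_\theta$ is even in $x$ and has bounded derivatives of all orders. So $\pi^*_\theta$ is Lipschitz and $\pi^*_\theta(t,0)=\nu$. In the target, the state started at $0$ never moves and has zero cost. On the other hand, $V_{\tilde\theta}(0,0)\le-2\tau^{3/2}$.

\step{Step 3: Proof of (iv).}
We show that, for large $S$, \eqref{eq:tie} extends to an interval of initial states. Let $y$ be optimal for $\hat V_i(0,y_0)$, with $|y_0|\le1$. Comparison with the path that reaches $0$ at time $1$ and stays there gives
\[
\int_0^S\big(H(y')+y^2\big)\dd t\le\tfrac43+6\le8 .
\]
Since $|y'|\le1$, we have $|y|^3\le1+3\cdot8$, and so $|y|\le3$ throughout.

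For $3\le\rho\le S/2$, let $\Phi(\rho)$ be the running cost of $y$ on $[S/2-\rho,S/2+\rho]$. On this interval, consider the path with the same endpoints that moves linearly to $0$ during the first three units of time, rests, and leaves linearly during the last three. Optimality gives, for almost every $\rho$,
\[
\Phi(\rho)\le\tfrac43\big(y(S/2-\rho)^2+y(S/2+\rho)^2\big)\le\tfrac43\Phi'(\rho).
\]
Hence $\frac13|y(S/2)|^3\le\Phi(3)\le8e^{-\frac34(S/2-3)}$. That is, $|y(S/2)|\le\zeta$ with $\zeta=Ce^{-S/8}$.

Let $Q(y_0)$ be the least running cost of going from $y_0$ at time $0$ into $[-\zeta,\zeta]$ at time $S/2$. It does not depend on $i$. Translating paths shows that $|\hat V_i(S/2,y_1)-\hat V_i(S/2,0)|\le CS^2\zeta$ for $|y_1|\le\zeta$. By dynamic programming,
\[
\big|\hat V_i(0,y_0)-Q(y_0)-\hat V_i(S/2,0)\big|\le CS^2\zeta .
\]
Together with \eqref{eq:tie} at $t_0=S/2$, this gives $D(0,y_0)\ge\epsilon-CS^2e^{-S/8}$ for all $|y_0|\le1$.

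Choose $\epsilon=e^{-S/10}$. For large $S$ we get $D(0,y_0)\ge\epsilon/2$, and \eqref{eq:sum} yields $\int R^{\rm sum}(\pi,\cdot)\,\omega\ge c\tau^2\epsilon$ for every policy $\pi$. Now apply \eqref{eq:main} to $\pi^\eta_{\theta_+}$, with source $\theta_+$ and with each of the targets $\theta_+$ and $\theta_-$. As $\eta\downarrow0$, the training error vanishes by Corollary~\ref{cor:greedy}, and we obtain $c\tau^2\epsilon\le4\Gamma\epsilon^2$. Thus $\Gamma\ge\frac c4\tau^2e^{1/(10\sqrt\tau)}$, which proves (iv).
\end{proof}

\appendix
\section{Preliminaries on Gibbs measures}

Let $h,w,w'$ be bounded Borel functions on $U$, and let $\KL(\pi|\nu)<\infty$. Taking the logarithm of the density of $G(h)$ gives the Gibbs variational identity
\begin{equation}\label{eq:gibbs1}
\av h_\pi+\tau\KL(\pi|\nu)=\psi(h)+\tau\KL\big(\pi|G(h)\big).
\end{equation}
Differentiation under the integral sign gives
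\begin{equation}\label{eq:gibbs2}
\frac{\mathrm d}{\mathrm d\lambda}\Big|_{\lambda=0}\psi(h+\lambda w)=\av w_{G(h)},\qquad
\frac{\mathrm d}{\mathrm d\lambda}\Big|_{\lambda=0}\av{w'}_{G(h+\lambda w)}=-\frac1\tau\Cov_{G(h)}(w',w).
\end{equation}
By \eqref{eq:gibbs1}, $\tau\KL(G(h)|G(h+w))=\psi(h)+\av w_{G(h)}-\psi(h+w)$. This expression is continuous in $(h,w)$ for the uniform norm. The function $\psi$ is $1$-Lipschitz for that norm. Taylor's formula, \eqref{eq:gibbs2} and \eqref{eq:var} therefore give, for $h,w\in\cW$,
\begin{equation}\label{eq:gibbs3}
\tau\KL\big(G(h)|G(h+w)\big)\le\min\Big\{2\|w\|_\infty,\ \frac\chi2\|w\|_\infty^2\Big\}.
\end{equation}

\end{document}
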